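# A Short Proof that Momentum Does Not Accelerate Refreshed Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the iterative Hessian sketch for least-squares, with a new random embedding drawn at every iteration. Lacotte and Pilanci showed that no choice of step size and Heavy-ball parameter gives a better asymptotic rate than the best method without momentum. Their proof follows the complex roots of a cubic polynomial and uses fifteen lemmas. We give a one-page proof, which completes a square in two ways and computes one $2\times 2$ determinant. It covers every initialization, uses only two inverse moments of the embedding, and locates no eigenvalues. We also identify a boundary case, with step size zero, in which the original statement is false, and we show that it is the only counterexample. A separate short argument gives a sharp finite-time bound for arbitrary deterministic parameter schedules.

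## 1 Least-Squares, Refreshed Sketches and Heavy-ball Momentum

Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, the problem

$$
\min_{x\in\mathbb R^d}\ \tfrac12\|Ax-b\|^2
$$

has the solution $x^*=A^\dagger b$, and its objective has gradient $g(x)=A^\top A(x-x^*)$. The iterative Hessian sketch [10] takes Newton-type steps with $H_t=A^\top S_t^\top S_tA$ in place of the Hessian. The matrices $S_1,S_2,\dots\in\mathbb R^{m\times n}$ are *refreshed*, that is, independent and identically distributed. Adding Polyak's Heavy-ball term [11] gives the update

$$
x_{t+1}=x_t-\mu H_t^\dagger g(x_t)+\beta(x_t-x_{t-1}),\qquad t\ge1, \tag{1}
$$

where $x_0,x_1\in\mathbb R^d$ and $\beta,\mu\ge0$ are fixed. When a single sketch is reused throughout, a positive $\beta$ improves the rate of convergence [6, 8]. Our subject is the theorem of Lacotte and Pilanci [6, Theorem 2] that this improvement disappears for refreshed sketches.

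### 1.1 Notations and assumptions

Let $A=U\Sigma V^\top$ be a thin singular value decomposition, where $k=\operatorname{rank}A\ge1$ and $U\in\mathbb R^{n\times k}$. Norms are Euclidean. We set

$$
\Delta_t:=A(x_t-x^*),\qquad e_t:=U^\top\Delta_t,\qquad a_t:=\mathbb E\|\Delta_t\|^2=\mathbb E\|e_t\|^2 .
$$

**Assumption 1.1.** The matrix $S_tU$ has full column rank almost surely, and $M_t:=(U^\top S_t^\top S_tU)^{-1}$ satisfies $\mathbb E[M_t]=\theta_1I_k$ and $\mathbb E[M_t^2]=\theta_2I_k$ for some finite $\theta_1,\theta_2>0$.

This is implied by Assumption 3.1 of [6], which covers Gaussian embeddings with $m\ge k+4$. That assumption asks that the singular values $\sigma_i$ of $S_tU$ have finite inverse moments of orders two and four. It also asks that each right singular vector $w_i$ be independent of $\sigma_i$, with $\mathbb E[w_iw_i^\top]=I_k/k$. The expectation of $M_t^j=\sum_i\sigma_i^{-2j}w_iw_i^\top$ is then a multiple of the identity for $j=1,2$. We define

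$$
\mu^*:=\frac{\theta_1}{\theta_2},\qquad \rho^*:=1-\frac{\theta_1^2}{\theta_2}.
$$

Since $\mathbb E[(M_t-\theta_1I_k)^2]=\theta_2\rho^*I_k$, we have $0\le\rho^*<1$. If $\rho^*=0$, then $M_t=\theta_1I_k$, the choice $(\beta,\mu)=(0,\mu^*)$ has zero error after one step, and there is nothing to prove. We therefore assume that $\rho^*>0$.

## 2 Prior Work and Our Contributions

The proof in [6] writes the second moments of the error as a three-dimensional linear system, and then has two parts. The first shows that the characteristic polynomial always has a root of modulus at least $\rho^*$. It combines a local optimality computation, a continuation of the roots in the complex plane, and the study of a second cubic (Sections 8.4–8.6 there). The second shows that no initialization avoids the dominant roots. It uses a case analysis over root multiplicities, a dimension count, and the density of the inverse Wishart distribution (Sections 7.2 and 8.3). Lacotte, Liu, Dobriban and Pilanci [5] invoke the theorem for Haar embeddings. We know of no shorter proof in the literature.

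Limits on the benefit of momentum are also known for stochastic gradients. Kidambi et al. [4] construct hard regression instances, and Paquette and Paquette [9] study a high-dimensional limit. Morwani et al. [7] bound the spectral gap of the covariance recursion up to universal constants, using that it preserves positive semidefinite matrices. These results do not give the exact constant $\rho^*$.

Two of our ingredients have precedents. First, the combination $x_t-\beta x_{t-1}$ of Heavy-ball iterates moves by plain gradient steps. Up to scaling, this is the auxiliary sequence that Ghadimi, Feyzmahdavian and Johansson [3] use for upper bounds (see also [2, Lemma 7.3]). Second, Everett and Paquette [1, Corollary E.8] note that, without noise, each Heavy-ball step multiplies the determinant of the second-moment matrix by $\beta^2$. They also show that the error in their model cannot decay faster than $\beta^t$, and Step 1 in Section 4.1 is the analogous bound here.

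### 2.1 Our contributions

1. We replace the first part of the proof in [6] by one inequality: the mean square of $\Delta_t-\beta\Delta_{t-1}$ retains at least a fraction $\rho^*$ of its value at every step.

2. We replace the second part by a dichotomy on the sign of $\det(G_{t+1}-\rho^*G_t)$, where $G_t$ is the Gram matrix of two consecutive errors. Comparing $G_{t+1}$ with a multiple of $G_t$ is in the spirit of the Collatz–Wielandt bounds, but we need no Perron–Frobenius theory.

3. Independently of that proof, we show that no deterministic way of combining past iterates and past directions improves on the method without momentum, at any finite horizon. For deterministic coefficients, this answers a question raised in [5, Section 3].

## 3 Refreshed Sketching Matrices – Optimality of Zero Momentum

### 3.1 A one-step identity

We have $H_t^\dagger=V\Sigma^{-1}M_t\Sigma^{-1}V^\top$, $g(x_t)=V\Sigma e_t$ and $e_t=\Sigma V^\top(x_t-x^*)$. Hence (1) gives

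$$
e_{t+1}=(1+\beta)e_t-\beta e_{t-1}-\mu M_te_t , \tag{2}
$$

where $M_t$ is independent of $(e_t,e_{t-1})$.

**Lemma 1.** *Let $(u,v)$ be a pair of square-integrable random vectors in $\mathbb R^k$, independent of $M_t$. Then*

$$
\mathbb E\|u-M_tv\|^2=\rho^*\,\mathbb E\|u\|^2+\theta_2\,\mathbb E\|v-\mu^*u\|^2, \tag{3}
$$

$$
\mathbb E\|u-M_tv\|^2=\mathbb E\|u-\theta_1v\|^2+\theta_2\rho^*\,\mathbb E\|v\|^2. \tag{4}
$$

*Proof.* By independence and the symmetry of $M_t$, the left-hand side equals $\mathbb E\|u\|^2-2\theta_1\mathbb E\langle u,v\rangle+\theta_2\mathbb E\|v\|^2$. Both right-hand sides expand to the same expression. ∎

In particular, every $a_t$ is finite, by induction.

### 3.2 The optimal momentum parameter is zero

As in [6], the upper and lower asymptotic rates are

$$
\rho^+(\beta,\mu):=\limsup_{t\to\infty}\frac{a_{t+1}}{a_t},\qquad
\rho^-(\beta,\mu):=\liminf_{t\to\infty}\frac{a_{t+1}}{a_t}.
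$$

We call a pair $(\beta,\mu)$ *degenerate* if $\Delta_1=\beta\Delta_0$ and $\mu\Delta_1=0$. For such a pair, the sketched term in (2) vanishes at every iteration, and $\Delta_t=\beta^t\Delta_0$.

**Theorem 1.** *Suppose that Assumption 1.1 holds and that $(\Delta_0,\Delta_1)\neq(0,0)$. Then $a_t>0$ for all large $t$ whenever $(\beta,\mu)$ is non-degenerate, and*

$$
\inf_{\beta,\mu\ge0}\rho^+(\beta,\mu)=\inf_{\beta,\mu\ge0}\rho^-(\beta,\mu)=\rho^*,
$$

*where the infima run over the non-degenerate pairs. If $\Delta_1\ne0$, both are attained at $(\beta,\mu)=(0,\mu^*)$.*

*Proof.* See Section 4.1.

**Remark 1.** Theorem 2 of [6] is this statement without the provisos on degenerate pairs and on $\Delta_1$. The provisos remove nothing that is true, because degenerate pairs occur in only two situations.

- If $\Delta_1=0$, the degenerate pairs are those with $\beta=0$. For them $a_t=0$ for all $t\ge1$, so the rates are undefined.
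- If $\Delta_1=\lambda\Delta_0$ with $\lambda>0$, the only degenerate pair is $(\lambda,0)$, and its rate is $\lambda^2$. If $\lambda^2<\rho^*$, this is a counterexample to the original statement. If $\lambda^2\ge\rho^*$, as when $x_0=x_1$, including this pair changes neither infimum.

Thus Theorem 1 gives the original statement verbatim unless $\Delta_1=\lambda\Delta_0$ with $0\le\lambda<\sqrt{\rho^*}$. In that case the original statement is undefined or false.

### 3.3 A finite-time bound for arbitrary schedules

The next result is not used in the proof of Theorem 1. Consider any method of the form

$$
x_{t+1}=\sum_{j=0}^t\alpha_{t,j}\,x_j-\sum_{j=1}^t\mu_{t,j}\,H_j^\dagger g(x_j),\qquad \sum_{j=0}^t\alpha_{t,j}=1,\qquad t\ge1, \tag{5}
$$

with deterministic real coefficients. This includes (1) with time-varying $\beta_t$ and $\mu_t$.

**Theorem 2.** *Suppose that Assumption 1.1 holds and that $x_0=x_1$. Then every method of the form (5) satisfies $a_t\ge(\rho^*)^{t-1}a_1$ for all $t\ge1$. Equality holds for (1) with $(\beta,\mu)=(0,\mu^*)$.*

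*Proof.* See Section 4.2.

Theorem 2 does not cover coefficients that depend on the sketches, such as those of conjugate gradient methods.

## 4 Proofs of Main Results

### 4.1 Constant Parameters – Proof of Theorem 1

For $t\ge1$, define the positive semidefinite matrix

$$
G_t:=\begin{bmatrix}a_t&\mathbb E\langle e_t,e_{t-1}\rangle\\ \mathbb E\langle e_t,e_{t-1}\rangle&a_{t-1}\end{bmatrix},
\qquad\text{so that}\quad y^\top G_ty=\mathbb E\|y_1e_t+y_2e_{t-1}\|^2 \quad (y\in\mathbb R^2).
$$

By (2), we have $y_1e_{t+1}+y_2e_t=u-M_tv$, where

$$
u=\big((1+\beta)y_1+y_2\big)e_t-\beta y_1e_{t-1},\qquad v=\mu y_1e_t .
$$

For $y=h:=(1,-\beta)^\top$ we get $u=e_t-\beta e_{t-1}$, so (3) yields

$$
h^\top G_{t+1}h\ \ge\ \rho^*\,h^\top G_th. \tag{6}
$$

Applying (4) for every $y$ yields $G_{t+1}=L(G_t)$, where $L$ is the linear map on symmetric $2\times2$ matrices given by

$$
L(X):=BXB^\top+\begin{bmatrix}sX_{11}&0\\0&0\end{bmatrix},\qquad
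B:=\begin{bmatrix}1+\beta-\mu\theta_1&-\beta\\1&0\end{bmatrix},\qquad s:=\mu^2\theta_2\rho^*.
$$

This formula shows that $L$ preserves positive semidefiniteness, and that $a_{t+1}\ge sa_t$ for $t\ge1$. Moreover, $\det B=\beta$ and $(BXB^\top)_{22}=X_{11}$. Hence every symmetric $X$, semidefinite or not, satisfies

$$
\det L(X)=\beta^2\det X+sX_{11}^2. \tag{7}
$$

In Steps 1 and 2 we assume that $\beta,\mu>0$, so that $s>0$.

**Step 1: the error decays no faster than $\beta^t$.** If $e_1\neq0$, then $a_2\ge sa_1>0$. If $e_1=0$, then $e_2=-\beta e_0\ne0$, and again $a_2>0$. By (7), we have $\det G_3\ge sa_2^2$ and $\det G_{t+1}\ge\beta^2\det G_t$. Therefore, for $t\ge3$,

$$
a_t^2\ \ge\ s\,a_ta_{t-1}\ \ge\ s\det G_t\ \ge\ \big(s\,a_2\,\beta^{t-3}\big)^2>0. \tag{8}
$$

**Step 2: the bound $\rho^-(\beta,\mu)\ge\rho^*$.** Set

$$
D_t:=G_{t+1}-\rho^*G_t,\qquad r_t:=(D_t)_{11}=a_{t+1}-\rho^*a_t .
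$$

By linearity, $D_{t+1}=L(D_t)$. There are two cases.

*Case 1: $\det D_\tau>0$ for some $\tau$.* A symmetric $2\times2$ matrix with positive determinant is positive definite or negative definite. Since $h^\top D_\tau h\ge0$ by (6), the matrix $D_\tau$ is positive definite. Then $D_t$ is positive semidefinite for all $t\ge\tau$. In particular $r_t\ge0$, that is, $a_{t+1}/a_t\ge\rho^*$ for all large $t$.

*Case 2: $\det D_t\le0$ for all $t$.* By (7),

$$
\frac{\det D_{t+1}}{\beta^{2(t+1)}}-\frac{\det D_t}{\beta^{2t}}=s\left(\frac{r_t}{\beta^{t+1}}\right)^2 .
$$

The sequence $\beta^{-2t}\det D_t$ is thus nondecreasing and bounded above by $0$, so its increments tend to zero. Hence $r_t/\beta^t\to0$, and (8) gives $r_t/a_t\to0$. This means that $a_{t+1}/a_t\to\rho^*$.

**Step 3: non-degenerate pairs with $\beta=0$ or $\mu=0$.** If $\beta=0$, non-degeneracy means that $a_1>0$. Identity (3) with $u=e_t$ and $v=\mu e_t$ gives

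$$
a_{t+1}=\big(\rho^*+\theta_2(\mu-\mu^*)^2\big)\,a_t,\qquad t\ge1. \tag{9}
$$

If $\mu=0$ and $\beta>0$, non-degeneracy means that $e_1\ne\beta e_0$, and (2) is deterministic. For $\beta=1$, its solution is $e_t=e_0+t(e_1-e_0)$. For $\beta\ne1$, it is $e_t=p+\beta^t(e_0-p)$ with $p=(e_1-\beta e_0)/(1-\beta)\ne0$. In both cases $a_t>0$ for large $t$, and $a_{t+1}/a_t$ tends to $1$ or to $\beta^2>1$.

We have now shown that $\rho^+\ge\rho^-\ge\rho^*$ for every non-degenerate pair.

**Step 4: sharpness.** If $\Delta_1\ne0$, then (9) gives $\rho^\pm(0,\mu^*)=\rho^*$. If $\Delta_1=0$, take $\mu=\mu^*$ and $\beta>0$. By (3), we have $\mathbb E\|e_t-\mu^*M_te_t\|^2=\rho^*a_t$. Applying the triangle inequality in $L^2$ to (2), and using $a_{t-1}\le a_t/s$, we obtain

$$
\sqrt{a_{t+1}}\le\Big(\sqrt{\rho^*}+\beta+\frac{\beta}{\sqrt s}\Big)\sqrt{a_t},\qquad t\ge2 .
$$

Since $s$ does not depend on $\beta$, letting $\beta\downarrow0$ shows that $\inf\rho^+\le\rho^*$. ∎

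**Remark 2.** The lower bound on the root radius in [6, Theorem 7.1] follows from (6) alone. The cubic studied there is the characteristic polynomial of $L$. Taking $e_0=0$ and $\|e_1\|=1$ in (6) gives $h^\top L^t(G_1)h\ge(\rho^*)^t$ for all $t$. So the spectral radius of $L$ is at least $\rho^*$ for all $\beta,\mu\ge0$.

### 4.2 Arbitrary Schedules – Proof of Theorem 2

Set $\xi_0:=e_1$ and $\xi_j:=e_j-\theta_1^{-1}M_je_j$ for $j\ge1$. Each $\xi_j$ with $j\ge1$ has mean zero given $S_1,\dots,S_{j-1}$, so $\xi_0,\xi_1,\dots$ are orthogonal in $L^2$. By (4),

$$
\mathbb E\|\xi_j\|^2=\frac{\rho^*}{1-\rho^*}\,a_j,\qquad j\ge1 .
$$

In terms of the errors, (5) reads

$$
e_{t+1}=\sum_{j=0}^t\alpha_{t,j}e_j-\theta_1\sum_{j=1}^t\mu_{t,j}(e_j-\xi_j).
$$

The coefficients on the right sum to one, and $e_0=e_1=\xi_0$. It follows by induction that $e_t=\sum_{j=0}^{t-1}c_j\xi_j$ for some deterministic $c_j$, depending on $t$, with $\sum_jc_j=1$.

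We now prove the bound by induction on $t$, the case $t=1$ being trivial. Using orthogonality, the induction hypothesis and the Cauchy–Schwarz inequality, as in inverse-variance weighting, we get

$$
a_t\ \ge\ a_1\Big(c_0^2+\sum_{j=1}^{t-1}c_j^2\,\frac{(\rho^*)^j}{1-\rho^*}\Big)\ \ge\ \frac{a_1}{1+(1-\rho^*)\sum_{j=1}^{t-1}(\rho^*)^{-j}}\ =\ (\rho^*)^{t-1}a_1 .
$$

The equality case is (9) with $\mu=\mu^*$. ∎
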